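# Regularized penalty methods for ill-posed Poisson control with a large or absent upper control bound: the exact worst-case rate in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the speed of the one-step and multi-step prox-regularized penalty methods of Hettich, Kaplan and Tichatschke. The model is distributed control of the Poisson equation with full observation, an $L_2$ source, a target in $H^2\cap H_0^1$, no control cost, no state constraints, and bounds $0\le u\le M\le\infty$. The parameters are subject to monotonicity, summability and threshold conditions. In plane domains, the worst-case error in the objective after $k$ auxiliary problems has the exact order $k^{-1/2}(\log k)^{-3/2}$ for large $k\le M^2$. The lower bound is attained with $C^\infty$ data. In higher dimensions the same lower bound holds with continuous sources, and the error is $O(k^{-1/2})$. The logarithm in the planar upper bound comes from a concentration estimate for the contact measure of a biharmonic obstacle problem.

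**Keywords:** distributed control, prox-regularization, penalty methods, lower bounds, measure-valued controls.

## 1. Introduction

If a tracking functional contains no control cost, the existence of an optimal control and the stability of numerical methods depend on the set of admissible controls. Hettich, Kaplan and Tichatschke (1997a) treat such problems by penalizing the state equation and adding a proximal term in the control. For bounded control sets they prove weak convergence to an optimal process. Their constants depend on the size of the control set, and no rate is given. Unbounded sets are admitted in Hettich, Kaplan and Tichatschke (1997b).

We ask how much quantitative information can be added to this theorem without relying on the size of the control set. Consider the bounds $0\le u\le M$. The classical estimate for proximal iterations (Güler, 1991) gives an error $O(M^2/k)$ after $k$ steps, which says nothing for $k\le M^2$. For $M=\infty$ the optimal control may exist only as a measure (cf. Clason, Schiela, 2017). For the Poisson problem and the parameters specified below, we show that in the plane the worst-case error for large $k\le M^2$ has exactly the order

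$$\varphi(k):=k^{-1/2}(\log k)^{-3/2}. \tag{1}$$

The closest work on rates known to us is Chizat (2022), which builds on Jacobs, Léger, Li and Osher (2019). For gradient methods in the $L_2$ geometry over measures on an $n$-dimensional manifold, Chizat obtains rates $k^{-q/(n+q)}$ with $q\in\{1,2,4\}$, together with lower bounds. The value $q=2$ corresponds to a smooth observation kernel and a non-vanishing adjoint. We use the same two principles: iterates are compared with mollified solutions, and a control of small norm cannot concentrate. However, the Green function does not satisfy the smoothness hypotheses of that theory, and the answer is different. The exponent is $1/2$ in every dimension $n\ge2$, and in the plane the exact rate is not a pure power.

The order (1) has an informal explanation. Spreading a point-like mass $m$ of the optimal control over a disc of radius $\sigma$ costs about $m\sigma^2$ in the objective and $m^2/(k\sigma^2)$ in the proximal estimate. The best compromise is $m^{3/2}k^{-1/2}$. Boundedness of the optimal state forces $m\lesssim1/\log k$. By itself this would still allow $\log k$ such masses, and so yield only $k^{-1/2}(\log k)^{-1/2}$. The main work is to show that the sign of the adjoint state excludes this.

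For $M=\infty$ the adjoint state solves a biharmonic obstacle problem. For smooth data, local $H^3$ and $C^{1,1}$ regularity are due to Frehse (1971, 1973). Caffarelli and Friedman (1979) proved $C^2$ regularity in the plane and showed that the second derivatives have no a priori modulus of continuity; see also the survey by Danielli and Haj Ali (2022). We adopt their potential-theoretic approach, including the use of neighbouring contact points to control second derivatives. Our example exhibits the same loss of equicontinuity. The new ingredient is a sharp a priori estimate that holds despite this loss (Proposition 2).

Section 2 specifies the problem and Section 3 states the methods and the results. The upper estimates are proved in Section 4. Section 5 contains the example that gives the lower bounds.

## 2. Statement of the problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$ of class $C^2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$. Let $A=-\Delta$ with domain $Y=H^2(\Omega)\cap H_0^1(\Omega)$. Its inverse $S$ is also regarded as a map from $H^{-1}$ to $H_0^1$. For $0<M\le\infty$ put

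$$U_M=\{u\in L_2(\Omega):0\le u\le M\ \text{a.e.}\}.$$

**Problem 1** *Given $f\in L_2(\Omega)$ with $\|f\|\le1$, minimize*

$$J(u)=\|y(u)\|^2,\qquad y(u):=S(f+u),$$

*subject to $u\in U_M$. The infimum is denoted by $J_M^*$.*

This is an instance of Problem 2 in Hettich, Kaplan and Tichatschke (1997a), except that $M=\infty$ is allowed. A target $\kappa_d\in Y$ is covered by replacing $y$ with $y-\kappa_d$ and $f$ with $f-A\kappa_d$.

Let $K_M$ be the closure of $SU_M$ in $L_2(\Omega)$, and let $w_M$ be the projection of $-Sf$ onto $K_M$. The generalized optimal state $y_M=Sf+w_M$ satisfies

$$J_M^*=\|y_M\|^2,\qquad (y_M,w-w_M)\ge0\quad\text{for all }w\in K_M. \tag{2}$$

In particular, $\|y(u)-y_M\|^2\le J(u)-J_M^*$ for $u\in U_M$. We shall estimate the methods by means of

$$T_M(k):=\inf_{v\in U_M}\Big\{J(v)-J_M^*+\frac1k\|v\|^2\Big\}.$$

Unless stated otherwise, the positive constants $C,c,k_0$ depend only on $\Omega$ and on the number $D$ in (6) below.

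**Proposition 1** *For all $n$ and $M$ we have $w_M\in H_0^1(\Omega)$, $\|\nabla w_M\|\le\|\nabla Sf\|$ and $T_M(k)\le Ck^{-1/2}$.*

The distribution $\mu:=-\Delta w_\infty\in H^{-1}(\Omega)$ is non-negative, hence a measure on $\Omega$. It is the generalized optimal control for $M=\infty$. We extend it by zero outside $\Omega$.

**Proposition 2** *Let $n=2$. Then $\mu(\Omega)\le C$ and, for $0<h\le1/2$,*

$$\Theta(h):=\int_\Omega\mu(B(x,h))^{1/2}\,d\mu(x)\le C|\log h|^{-3/2}. \tag{3}$$

*For each fixed $f$, $\Theta(h)=o(|\log h|^{-3/2})$ as $h\to0$.*

## 3. Penalty methods with prox-regularization and their rate

We recall the multi-step method, numbering all auxiliary problems consecutively.

**Method** *Choose $r_i>0$, $\varepsilon_i\ge0$, $\delta_i\in(0,\infty]$ for $i\ge1$, and $u^0\in U_M$. Set $i=1$. For $k=1,2,\dots$ proceed as follows.*

(a) *Let $(\bar y^k,\bar u^k)$ be the minimizer on $Y\times U_M$ of*

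$$\|y\|^2+\frac1{r_i}\|Ay-f-u\|^2+\|u-u^{k-1}\|^2. \tag{4}$$

*Compute $(y^k,u^k)\in Y\times U_M$ with*

$$\big(\|A(y^k-\bar y^k)\|^2+\|u^k-\bar u^k\|^2\big)^{1/2}\le\tfrac32\varepsilon_i. \tag{5}$$

(b) *If $\|u^k-u^{k-1}\|\le\delta_i$, increase $i$ by one.*

The choice $\delta_i=\infty$ gives the one-step method. The gradient test used by Hettich, Kaplan and Tichatschke (1997a) implies (5), by their Lemma 1.

Fix $D>0$ and put $\rho_i=r_i+\varepsilon_i$. A run of the method is called *admissible* if

$$1>\rho_1\ge\rho_2\ge\cdots,\qquad\sum_i\rho_i\le D,\qquad\delta_i\ge6\sqrt{\rho_i},\qquad\|u^0\|\le D. \tag{6}$$

Compared with conditions (33), (34) of that paper, we add monotonicity, use a threshold condition independent of the data, and do not need $\sum\sqrt{r_i}<\infty$.

**Proposition 3** *Every admissible run satisfies $\|y^k-y(u^k)\|\le C/k$ and*

$$J(u^k)-J_M^*+\frac1k\|u^k\|^2\le C\Big(T_M(k)+\frac1k\Big). \tag{7}$$

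Together with Proposition 1 this gives, for all $n$, $M$ and $k$,

$$J(u^k)-J_M^*\le Ck^{-1/2},\qquad\|y^k-y_M\|\le Ck^{-1/4}. \tag{8}$$

The first theorem limits any improvement of the objective estimate to a logarithmic factor.

**Theorem 1** *Let $n\ge2$. There are uniformly bounded functions $f_k\in C_c(\Omega)$, $k\ge k_0$, with $\|f_k\|\le1$, such that for $f=f_k$, every $M\in[\sqrt k,\infty]$ and every admissible run,*

$$J(u^k)-J_M^*\ge c\,\varphi(k),\qquad\|u^k\|^2\ge c\,k\varphi(k).$$

*For $n=2$ the $f_k$ belong to $C_c^\infty(\Omega)$ and are bounded in every $C^j$ norm.*

In the plane both lower bounds are exact.

**Theorem 2** *Let $n=2$. For every $f$ with $\|f\|\le1$, every admissible run and $2\le k\le M^2$,*

$$J(u^k)-J_M^*\le C\varphi(k),\qquad\|u^k\|^2\le Ck\varphi(k).$$

The source in Theorem 1 depends on $k$. For a fixed source one gains a factor tending to zero, and nothing more.

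**Theorem 3** *Let $n=2$ and $M=\infty$.*

(i) *For each $f$ with $\|f\|\le1$ and each admissible run, $J(u^k)-J_\infty^*=o(\varphi(k))$.*

(ii) *For each positive sequence $\omega_k\to0$ there is $f\in C_c^\infty(\Omega)$, $\|f\|\le1$, such that every admissible run satisfies $J(u^k)-J_\infty^*\ge\omega_k\varphi(k)$ for infinitely many $k$.*

**Remark 1** In the range of Theorem 2, the one-step and multi-step methods have the same worst-case order when work is counted in auxiliary problems. The proofs also determine the effect of a control cost $\alpha\|u\|^2$. For $n=2$, Section 4.4 gives $T_\infty(k)\le C\varphi(k)$, while (7) and Theorem 1 give the reverse inequality for $f=f_k$ and large $k$. Thus, as $\alpha\to0$,

$$\sup_{\|f\|\le1}\Big(\min_{u\ge0}\{J(u)+\alpha\|u\|^2\}-J_\infty^*\Big)\asymp\alpha^{1/2}|\log\alpha|^{-3/2}.$$

We do not determine the logarithmic factor for $n\ge3$, nor the exact order for $k>M^2$.

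## 4. Proofs

### 4.1. Estimates valid in every dimension

**Proof of Proposition 1** We use an invariance argument in the manner of Brezis and Stampacchia (1968). The semigroup $e^{-tA}$ maps $U_M$ into itself and commutes with $S$. Hence it preserves $K_M$. Also $v_t:=Ae^{-tA}w_M\in U_M$, because $Ae^{-tA}$ is bounded and maps $SU_M$ into the closed set $U_M$.

Let $Q_t=I-e^{-tA}$, so that $0\le Q_t\le I$ and $Q_t\le tA$. Taking $w=e^{-tA}w_M$ in (2) gives $(w_M,Q_tw_M)\le-(Sf,Q_tw_M)$. By the Cauchy–Schwarz inequality for the form of $Q_t$,

$$(w_M,Q_tw_M)\le(Sf,Q_tSf)\le t\|\nabla Sf\|^2.$$

Dividing by $t$ and letting $t\to0$ proves the first two assertions. The spectral theorem then yields

$$J(v_t)-J_M^*=\|Q_tw_M\|^2-2(y_M,Q_tw_M)\le Ct,\qquad\|v_t\|^2\le C/t.$$

Choose $t=k^{-1/2}$. ∎

**Proof of Proposition 3** Denote by $\hat r_k,\hat\rho_k$ the parameters used in step $k$, and set $\bar u^0=u^0$, $\hat r_0=r_1$. Minimizing (4) in $y$ shows that $\bar y^k=(I+\hat r_kS^2)^{-1}y(\bar u^k)$. It also shows that $\bar u^k$ minimizes $\Phi_k(u)+\|u-u^{k-1}\|^2$ on $U_M$, where

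$$\Phi_k(u)=\big((I+\hat r_kS^2)^{-1}y(u),y(u)\big).$$

Note that $\Phi_k\le(1+C|\hat r_k-\hat r_{k-1}|)\Phi_{k-1}$. Put

$$s_k=\|\bar u^k-u^{k-1}\|,\qquad\eta_k=\|u^k-\bar u^k\|,\qquad a_k=\Phi_k(\bar u^k)+\eta_k^2.$$

Comparison with $\bar u^{k-1}$ gives

$$a_k+s_k^2-\eta_k^2\le(1+C|\hat r_k-\hat r_{k-1}|)\,a_{k-1}. \tag{9}$$

If $i$ is not increased in step $k$, then (5) and (6) imply $s_k\ge\frac92\sqrt{\hat\rho_k}\ge3\eta_k$. Over the remaining steps, the sums of $\hat\rho_k$ and of $\eta_k^2$ are at most $D$ and $9D/4$. Moreover, $\sum|\hat r_k-\hat r_{k-1}|\le2D$. The discrete Gronwall inequality applied to (9) therefore gives $a_k\le C$ and $\sum s_k^2\le C$. Consequently $\sum\hat\rho_k\le C$, and by monotonicity $\hat\rho_k\le C/k$.

The bound on $a_k$ also bounds $\|\bar y^k\|$ and $J(\bar u^k)$. Since $y(\bar u^k)-\bar y^k=\hat r_kS^2\bar y^k$, we obtain

$$\|y^k-y(u^k)\|\le C/k,\qquad|J(u^k)-J(\bar u^k)|\le C/k. \tag{10}$$

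Next, $\nabla\Phi_k(\bar u^k)=\nabla J(\bar u^k)-2\hat r_kS^3\bar y^k$. By the optimality conditions, $\bar u^k$ thus minimizes $J(u)+\|u-\bar u^{k-1}-e_k\|^2$ on $U_M$, where

$$e_k=u^{k-1}-\bar u^{k-1}+\hat r_kS^3\bar y^k,\qquad\sum_k\|e_k\|\le C,\qquad\sum_kk\|e_k\|^2\le C.$$

Write $g=J-J_M^*$. For $v\in U_M$, strong convexity gives

$$g(\bar u^j)+\|\bar u^j-v\|^2\le g(v)+\big(\|\bar u^{j-1}-v\|+\|e_j\|\big)^2. \tag{11}$$

Fix $k$ and define $N_j\ge0$, for $0\le j\le k$, by

$$N_j^2=\|\bar u^j-v\|^2+\sum_{l=1}^jg(\bar u^l)+(k-j)g(v).$$

By (11), $N_j\le N_{j-1}+\|e_j\|$, so $N_k\le N_0+C$. Taking $v=\bar u^{j-1}$ in (11) gives $g(\bar u^j)\le g(\bar u^{j-1})+\|e_j\|^2$, whence $kg(\bar u^k)\le\sum_{l=1}^kg(\bar u^l)+C$. Altogether,

$$kg(\bar u^k)+\|\bar u^k\|^2\le C\big(kg(v)+\|v\|^2+1\big).$$

With (5) and (10) this proves (7). ∎

### 4.2. The optimality system in the plane

For the rest of Section 4 let $n=2$. Boundedness of the optimal state, as in the next lemma, is known for related measure-valued problems (cf. Pieper, Vexler, 2013). We need estimates up to the boundary. Write $f=f^+-f^-$.

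**Lemma 1** *The adjoint state $p=Sy_\infty$ belongs to $C^1(\Omega)$, and*

$$p\ge0,\qquad\Delta^2p=\mu+f,\qquad\mu(\{p>0\})=0, \tag{12}$$

$$0\le w_\infty\le Sf^-,\qquad|\Delta p(x)|\le C\operatorname{dist}(x,\Gamma)^{5/6}\quad\text{a.e.}, \tag{13}$$

$$\mu(\Omega)\le C,\qquad\mu(B(x_0,s))\le Cs^{1/2}\quad\text{for }x_0\in\Gamma,\ s>0. \tag{14}$$

**Proof** We omit the index $\infty$. Since $K$ is a convex cone, (2) gives $p\ge0$ and $\langle\mu,p\rangle=(w,y)=0$.

The functions $q_t=(p-e^{-tA}p)/t$ converge to $y$ in $H_0^1$ as $t\to0$, and $0\le q_t^+\le p/t$. Hence $\langle\mu,q_t^+\rangle=0$, and in the limit $\langle\mu,y^+\rangle=0$. The function $\psi=(w-Sf^-)^+=(y-Sf^+)^+$ lies between $0$ and $y^+$. Therefore

$$\|\nabla\psi\|^2=\langle\mu-f^-,\psi\rangle\le0.$$

Thus $0\le w\le Sf^-$ and $|y|\le S|f|$. The embedding $H^2(\Omega)\subset C^{0,5/6}(\bar\Omega)$ gives (13), and $p\in C^1(\Omega)$ follows.

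For continuous $\psi\ge0$ in $H_0^1$, multiplication by cut-off functions shows that $\int\psi\,d\mu\le\langle\mu,\psi\rangle$. With $\psi=p$ this completes (12).

Now let $\psi$ be positive and harmonic near $\bar\Omega$. The functions $\psi_j=\min(\psi,jS1)\in H_0^1$ are continuous and superharmonic, and they increase to $\psi$. By (13),

$$\int\psi_j\,d\mu\le\langle-\Delta\psi_j,w\rangle\le\langle-\Delta\psi_j,Sf^-\rangle=(f^-,\psi_j).$$

Hence $\int\psi\,d\mu\le\|\psi\|$. The choice $\psi=1$ bounds $\mu(\Omega)$.

At $x_0\in\Gamma$ take an exterior tangent disc $B(z,R_0)$, with $R_0$ depending only on $\Omega$. It suffices to treat $s\le R_0/2$. Let $\xi$ be the point of the segment $[z,x_0]$ at distance $s$ from $x_0$, and use the Poisson kernel

$$\psi(x)=s\,\frac{|x-z|^2-(R_0-s)^2}{|x-\xi|^2}.$$

On $\Omega\cap B(x_0,s)$ we have $\psi\ge R_0/4$. On $\Omega$ we have $|x-\xi|\ge s$ and $0<\psi\le Cs/|x-\xi|$, so $\|\psi\|\le Cs^{1/2}$. This proves (14). ∎

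### 4.3. Concentration of the optimal measure

Proposition 2 rests on the following local statement. Put $B_s=B(0,s)\subset\mathbb R^2$.

**Lemma 2** *Let $p\in C^1(B_4)$, a Radon measure $\mu\ge0$ and a function $f$ satisfy (12) in $B_4$. Assume $|\Delta p|\le1$ and $\|f\|_{L_2(B_4)}\le1$. Then, with an absolute constant $C$,*

$$\int_{\bar B_{1/2}}\mu(B(x,4^{-L}))^{1/2}\,d\mu(x)\le CL^{-3/2},\qquad L=1,2,\dots \tag{15}$$

*For fixed $p,\mu,f$ the left-hand side is $o(L^{-3/2})$.*

**Proof** Let $Z=\{p=0\}$ and $Z_*=Z\cap\bar B_{1/2}$. We may assume $Z_*\ne\emptyset$. Testing (12) with a cut-off function gives $\mu(B_3)\le C$. Harnack's inequality, applied after subtracting the Newtonian potential of $\Delta p$ and adding a constant, gives $p\le C$ in $B_3$.

With $\gamma(x)=|x|^2\log|x|$ we can write

$$8\pi p=\gamma*\big((\mu+f)1_{B_3}\big)+F\quad\text{in }B_3. \tag{16}$$

Here $F$ is biharmonic and $|F|\le C$, so its derivatives up to order four are bounded in $B_2$. For a measure $\lambda\ge0$ define

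$$I(x,d)=\int\log^+\frac d{|\xi-x|}\,d\mu(\xi),\qquad P_\lambda(x,d)=\int_{B_3}\frac{d^2}{d^2+|\xi-x|^2}\,d\lambda(\xi).$$

Applying $\Delta$ to (16) shows that

$$I(x,1)\le C \tag{17}$$

for almost every $x\in B_2$. By lower semicontinuity, (17) holds for every $x\in B_2$.

Finally, let $\nu=\mu+(1+f^2)\,dx$. Then $\nu(B_3)\le C$, and $P_\nu(x,d)\ge cd^2$ for $x\in Z_*$ and $d\le1/2$.

*Step 1: two contact points.* Suppose that $x\in Z_*$ and $x+de\in Z$, where $|e|=1$ and $0<d\le1/2$. We claim that

$$I(x,d)\le C\big(P_\mu(x,d)+d\big)\qquad\text{and}\qquad I(x,d)\le CP_\nu(x,d). \tag{18}$$

For $g\in C^1[0,1]$ let $\mathcal Hg$ be its cubic Hermite interpolant at $0$ and $1$. For $0<\tau<1$ put

$$\Lambda_\tau g=\tau^{-2}\big(g(\tau)-(\mathcal Hg)(\tau)\big).$$

The interpolation error formula gives $|\Lambda_\tau g|\le\max|g^{(4)}|/24$ if $g\in C^4[0,1]$.

Take $g(t)=p(x+tde)$. Both $p$ and $\nabla p$ vanish on $Z$, so $\mathcal Hg=0$ and $\Lambda_\tau g\ge0$. Insert (16). Since $\Lambda_\tau$ annihilates quadratic polynomials, scaling gives

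$$0\le\int_{B_3}K_\tau\Big(\frac{\xi-x}d\Big)\big(d\mu(\xi)+f(\xi)\,d\xi\big)+Cd^2,\qquad K_\tau(\zeta):=\Lambda_\tau\big[t\mapsto\gamma(te-\zeta)\big]. \tag{19}$$

For $|\zeta|\ge2$ the error formula yields $|K_\tau(\zeta)|\le C|\zeta|^{-2}$. For $|\zeta|<2$ the interpolant has bounded coefficients, and $\partial_t^2\gamma(te-\zeta)=2\log|te-\zeta|+O(1)$. Taylor's formula then gives

$$K_\tau(\zeta)=2\int_0^1(1-s)\log|s\tau e-\zeta|\,ds+O(1).$$

It follows that, uniformly in $\tau$,

$$K_\tau(\zeta)\le\frac C{1+|\zeta|^2},\qquad\|K_\tau\|_{L_2(\mathbb R^2)}\le C,$$

and that

$$\limsup_{\tau\to0}K_\tau(\zeta)\le-\log^+\frac1{|\zeta|}+\frac C{1+|\zeta|^2}.$$

The term with $f$ in (19) is at most $Cd$ by the Cauchy–Schwarz inequality. Splitting it at $|\xi-x|=2d$ shows that it is also at most

$$Cd\,\|f\|_{L_2(B(x,2d))}+CP_{|f|dx}(x,d)\le CP_\nu(x,d).$$

Letting $\tau\to0$ in (19) and applying Fatou's lemma to the term with $\mu$ proves (18).

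*Step 2: each scale containing a contact point reduces the potential.* Call an integer $l\ge1$ *active* for $x\in Z_*$ if some $z\in Z$ satisfies $2^{-l-1}<|z-x|\le2^{-l}$. Let $b_L(x)$ be the number of active $l\le L$. This is a Borel function of $x$. Put

$$\pi_j(x)=P_\mu(x,2^{-j})+2^{-j},\qquad V_l(x)=\sum_{j\ge l}\pi_j(x).$$

For $2^{-l-1}\le d\le2^{-l}$ and $s>0$,

$$\sum_{j\ge l}\frac{4^{-j}}{4^{-j}+s^2}\le C\Big(\log^+\frac ds+\frac{4^{-l}}{4^{-l}+s^2}\Big).$$

Hence $V_l(x)\le C(I(x,d)+\pi_l(x))$. In particular, $V_1\le C$ by (17).

If $l$ is active, the first inequality in (18) gives $V_l\le C\pi_l$. Then $V_{l+1}=V_l-\pi_l\le\theta V_l$ with an absolute constant $\theta\in(0,1)$. For every other $l$ we still have $V_{l+1}\le V_l$. Since $\pi_j(x)\ge\frac12\mu(B(x,4^{-L}))$ for $L<j\le2L$, we conclude that

$$L\,\mu(B(x,4^{-L}))\le2V_{L+1}(x)\le C\theta^{b_L(x)}. \tag{20}$$

*Step 3: points with few active scales carry little mass.* Let $E_b=\{x\in Z_*:b_L(x)=b\}$. We claim that

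$$\mu(E_b)\le C(b+1)^2/L. \tag{21}$$

Since $\mu(B_3)\le C$, we may assume $L\ge8(b+1)$. For $x\in E_b$, the inactive indices in $\{1,\dots,L\}$ form at most $b+1$ maximal blocks of consecutive integers. A longest block $l+1,\dots,l+q$ satisfies

$$q\ge\frac L{2(b+1)}\ge4,$$

and either $l=0$ or $l$ is active. Put $d_x=2^{-l-1}$. Then $d_x/5>2^{-L}$.

All points of $Z\cap B(x,d_x)$ lie within distance $2^{-q}d_x$ of $x$. Consequently,

$$q\log2\cdot\mu(B(x,d_x))\le I(x,d_x)\le CP_\nu(x,d_x).$$

For active $l$, the last inequality follows from the second inequality in (18) with some $d\in(d_x,2d_x]$. For $l=0$ it follows from (17).

By Vitali's covering lemma there are finitely many $x_j\in E_b$, with $d_j=d_{x_j}$, such that the discs $B(x_j,d_j/5)$ are disjoint and the discs $B(x_j,d_j)$ cover $E_b$. Thus

$$\mu(E_b)\le C\,\frac{b+1}L\int_{B_3}\sum_j\frac{d_j^2}{d_j^2+|\xi-x_j|^2}\,d\nu(\xi). \tag{22}$$

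The sum is of Marcinkiewicz type (cf. Stein, 1970). We show that it is at most $C(b+1)$ for every $\xi$.

Let $x_*$ be a centre nearest to $\xi$. Its own term is at most $1$. Every other centre satisfies $2^{-L}<|x_j-x_*|\le1$. Group these centres by the integer $l$ for which $2^{-l-1}<|x_j-x_*|\le2^{-l}$. A group can be non-empty only if $l=0$, or if $l\le L$ is active for $x_*$. So there are at most $b+1$ groups.

Within group $l$, the disjoint discs $B(x_j,d_j/5)$ lie in $B(x_*,2^{1-l})$, whence $\sum d_j^2\le100\cdot4^{-l}$. Also $|\xi-x_j|\ge\frac12|x_j-x_*|\ge2^{-l-2}$. Each group therefore contributes at most $1600$ to the sum in (22). This proves (21).

*Step 4: summation.* By (20) and (21), the integral in (15) is at most

$$CL^{-3/2}\sum_{b\ge0}(b+1)^2\min(\theta^b,\beta_L)^{1/2},\qquad\beta_L:=\sup_{Z_*}V_{L+1}.$$

This proves (15). For the last assertion it suffices, by dominated convergence, to show that $\beta_L\to0$.

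Otherwise there are, along a subsequence, points $x_L\to x$ in $Z_*$ with $V_{L+1}(x_L)$ bounded away from zero. If $x$ is isolated in $Z$, then $x_L=x$ eventually, which contradicts $V_1(x)<\infty$. If $x$ is not isolated, then for any $N$ we can choose $N$ points of $Z\setminus\{x\}$ whose distances from $x$ are below $1/4$ and have successive ratios above $4$. For large $L$ they give $N$ different active indices $l\le L$ for $x_L$. Thus $b_L(x_L)\to\infty$, which contradicts (20). ∎

**Proof of Proposition 2** The mass bound is in (14), so we may assume that $h$ is small. Cover each non-empty layer $\{2^{-j}\le\operatorname{dist}(x,\Gamma)<2^{1-j}\}$ of $\Omega$ by at most $C2^j$ discs $B(z,R/2)$, with $z$ in the layer and $R=2^{-j-2}$.

By (13), $|\Delta p|\le\kappa:=C_1R^{5/6}$ on $B(z,4R)\subset\Omega$. Choose $C_1$ so large that also $\kappa\ge R$. Lemma 2 then applies to

$$\tilde p(x)=\frac{p(z+Rx)}{\kappa R^2},\qquad\tilde\mu(E)=\frac{\mu(z+RE)}\kappa,\qquad\tilde f(x)=\frac{R^2}\kappa f(z+Rx).$$

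Let $L=\lfloor\log_4h^{-1/2}\rfloor$. If $R\ge\sqrt h$, then $h/R\le4^{-L}$, and the disc contributes at most $C\kappa^{3/2}L^{-3/2}$ to $\Theta(h)$. These bounds add up to at most $CL^{-3/2}\sum_j2^{j}2^{-5j/4}\le CL^{-3/2}$.

Points of the remaining layers lie within $8\sqrt h$ of $\Gamma$. For them $\mu(B(x,h))\le Ch^{1/4}$ by (14), so they contribute at most $Ch^{1/8}$. This proves (3). The assertion for fixed $f$ follows from the one in Lemma 2 by dominated convergence over the discs. ∎

### 4.4. Proof of Theorem 2 and Theorem 3 (i)

By (8) we may assume that $k$ is large. Put $h=k^{-1/4}$ and partition the plane into half-open squares $Q$ of side $h/2$. With $m_Q=\mu(Q)$ we have $\sum_Qm_Q^{3/2}\le\Theta(h)$.

Let $H(t,x,\xi)$ be the Dirichlet heat kernel of $\Omega$. We smooth each part of $\mu$ for a time depending on its mass. For $m_Q>0$ put

$$t_Q=h^2m_Q^{1/2},\qquad v_Q(x)=\int_QH(t_Q,x,\xi)\,d\mu(\xi),\qquad v=\sum_Qv_Q.$$

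Recall that $0\le H\le(4\pi t)^{-1}e^{-|x-\xi|^2/4t}$. Since $t_Q\le Ch^2$, this bound and the semigroup law give

$$v_Q(x)\le h^{-2}m_Q^{1/2}e^{-c\operatorname{dist}(x,Q)^2/h^2},$$

$$(v_Q,v_{Q'})\le\frac{m_Qm_{Q'}}{t_Q+t_{Q'}}\,e^{-c\operatorname{dist}(Q,Q')^2/h^2}\le h^{-2}\big(m_Q^{3/2}+m_{Q'}^{3/2}\big)e^{-c\operatorname{dist}(Q,Q')^2/h^2}.$$

Summation yields

$$0\le v\le Ch^{-2}\Theta(h)^{1/3}\le C(k/\log k)^{1/2},\qquad\|v\|^2\le Ch^{-2}\Theta(h).$$

In particular, $v\in U_M$ if $k$ is large and $M\ge\sqrt k$.

By (13) the greatest harmonic minorant of $w_\infty$ vanishes, so $w_\infty$ is the Green potential of $\mu$. The Green function is $\int_0^\infty H\,dt$. Hence

$$w_\infty-Sv=\sum_Q\int_Q\int_0^{t_Q}H(t,\cdot,\xi)\,dt\,d\mu(\xi)\ge0,$$

and the integral of this function over $\Omega$ is at most $\sum t_Qm_Q\le h^2\Theta(h)$. Since $0\le Sv\le w_\infty\le C$ and $|Sf|\le C$,

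$$J(v)-J_M^*\le J(v)-J_\infty^*=\int_\Omega(Sv-w_\infty)(Sv+w_\infty+2Sf)\,dx\le Ch^2\Theta(h).$$

Thus $T_M(k)\le Ck^{-1/2}\Theta(k^{-1/4})$. Propositions 2 and 3 now give both assertions. ∎

## 5. An example attaining the rate

### 5.1. Construction

Let $n\ge2$ and write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. After a translation, $\Omega$ contains the set $\{|x'|\le2R,\ |x''|\le2R\}$ for some $R\le1/2$. Fix a smooth function $\chi(x)=\chi_1(x')\chi_2(x'')\not\equiv0$ supported in this set, with $0\le\chi_1,\chi_2\le1$ and $\chi_1=1$ for $|x'|\le R$. For $n=2$, $\chi_2$ is a constant in $(0,1]$ and integration in $x''$ is omitted. Constants in this section may also depend on $\chi$.

For large $k$ put $a=1/k$ and $m=1/\log k$. We assume $a<R$ and $m\le1/4$. Note that $\varphi(k)=m^{3/2}k^{-1/2}$. Define $W(x')=0$ for $|x'|\le a$ and

$$W(x')=\frac m4\Big[(|x'|^2+a^2)\log\frac{|x'|}a-|x'|^2+a^2\Big]\quad\text{for }|x'|>a.$$

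Then $W\in C^1(\mathbb R^2)$ and

$$\Delta W=m\log^+(|x'|/a),\qquad\Delta^2W=2\pi m\,\lambda_a,$$

where $\lambda_a$ is the uniform probability measure on the circle $|x'|=a$. Since $0\le\Delta W\le1$ on the unit disc, radial integration gives the first of the following bounds. The second follows directly from the formula for $W$:

$$0\le W\le\tfrac14|x'|^2\quad(|x'|\le1),\qquad W\ge\tfrac1{16}|x'|^2\quad(|x'|\ge k^{-1/2}). \tag{23}$$

Set

$$p_k=\chi W,\qquad\mu_k=2\pi m\,\lambda_a\otimes\chi_2\,dx'',\qquad f_k=\Delta^2p_k-\mu_k.$$

Explicitly,

$$f_k=\chi_2\big(\Delta^2(\chi_1W)-2\pi m\lambda_a\big)+2\,\Delta\chi_2\,\Delta(\chi_1W)+\chi_1W\,\Delta^2\chi_2.$$

The first term is smooth and supported in $R\le|x'|\le2R$. It is bounded in every $C^j$ norm uniformly in $k$, because $m\log(|x'|/a)=1+m\log|x'|$. The other two terms are continuous and uniformly bounded, and they are absent if $n=2$. After multiplying $\chi_2$ by a small constant we have $\|f_k\|\le1$. So the $f_k$ have the regularity asserted in Theorem 1.

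Take $f=f_k$. The function $y^*=-\Delta p_k$ belongs to $H_0^1$. Hence $\mu_k\in H^{-1}$ and $y^*=S(f_k+\mu_k)$. As $p_k$ vanishes on the support of $\mu_k$, expanding the square gives

$$J(u)-\|y^*\|^2=\|S(u-\mu_k)\|^2+2(p_k,u). \tag{24}$$

The right-hand side is non-negative on $U_\infty$, and mollification shows that $S\mu_k\in K_\infty$. Therefore $y^*=y_\infty$ and $\|y^*\|^2=J_\infty^*$.

The next lemma shows that accurate controls must have large norm, whichever method produces them.

**Lemma 3** *Let $u\in U_\infty$, and let $\mu\in H^{-1}(\Omega)$ satisfy $\langle\mu,\chi\rangle=\langle\mu_k,\chi\rangle$. Suppose that, for some numbers $g$ and $C_0$,*

$$\|S(u-\mu)\|^2+2(p_k,u)\le g\le C_0k^{-1/2},\qquad\|u\|^2\le C_0k^{1/2}.$$

*If $k\ge k_0(\chi,C_0)$, then*

$$g\,\|u\|^2\ge c(\chi)\,m^3=c(\chi)\,k\varphi(k)^2.$$

**Proof** We have $\langle\mu_k,\chi\rangle=c_0m$ with $c_0=2\pi\int\chi_2^2\,dx''$. Hence, for large $k$,

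$$(u,\chi)\ge c_0m-\|\Delta\chi\|\sqrt g\ge\tfrac34c_0m.$$

By the Cauchy–Schwarz inequality, $\int_{|x'|<\tau}\chi u\,dx\le C_2\tau\|u\|$ for every $\tau>0$. Choose $\tau=c_0m/(4C_2\|u\|)$. Then

$$\int_{|x'|\ge\tau}\chi u\,dx\ge\tfrac12c_0m.$$

The bound on $\|u\|$ ensures that $\tau\ge k^{-1/2}$ for large $k$. By (23),

$$g\ge2(p_k,u)\ge\frac{c_0m\tau^2}{16}=\frac{c\,m^3}{\|u\|^2}.\qquad∎$$

### 5.2. Proof of Theorem 1

For $a\le\sigma\le R$ consider the controls

$$v_\sigma=2m\sigma^{-2}\,1_{\{|x'|<\sigma\}}\,\chi_2.$$

The mean over the disc $|x'|<\sigma$ and the mean over the circle $|x'|=a$ agree on affine functions. By the embedding $H^2\subset C^0$ on the unit disc, the Bramble–Hilbert lemma and scaling, their difference on a function $\psi$ is at most $C\sigma\|D^2\psi\|_{L_2(B_\sigma)}$.

Integration in $x''$ gives $|\langle v_\sigma-\mu_k,\psi\rangle|\le Cm\sigma\|A\psi\|$ for $\psi\in Y$, that is, $\|S(v_\sigma-\mu_k)\|\le Cm\sigma$. With (23) and (24) we obtain

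$$J(v_\sigma)-J_\infty^*\le Cm\sigma^2,\qquad\|v_\sigma\|^2\le Cm^2\sigma^{-2},\qquad0\le v_\sigma\le2m\sigma^{-2}. \tag{25}$$

Let $M\ge\sqrt k$ with $k$ large. Both choices $\sigma^2=(m/k)^{1/2}$ and $\sigma^2=2mk^{-1/2}$ satisfy $a\le\sigma\le R$ and give $v_\sigma\in U_M$. By (25) they yield, respectively,

$$T_M(k)\le C\varphi(k),\qquad0\le J_M^*-J_\infty^*\le Cm^{1/2}\varphi(k). \tag{26}$$

Put $g=J(u^k)-J_\infty^*$. From (7) and (26),

$$g\le C\varphi(k),\qquad\|u^k\|^2\le Ck\varphi(k). \tag{27}$$

By (24), Lemma 3 applies with $\mu=\mu_k$ and gives $g\|u^k\|^2\ge ck\varphi(k)^2$. Combined with (27), this implies

$$g\ge c\varphi(k),\qquad\|u^k\|^2\ge ck\varphi(k).$$

Finally, (26) gives $J(u^k)-J_M^*\ge(c-Cm^{1/2})\varphi(k)$, and $m\to0$ as $k\to\infty$. ∎

### 5.3. Proof of Theorem 3 (ii)

Let $n=2$. Choose pairwise disjoint closed discs inside one compact subset of $\Omega$. Carry out the construction of Section 5.1 about the centre of the $j$-th disc, with a cut-off $\chi^{(j)}$ supported in that disc. Denote the resulting objects by $p_{j,k}$, $\mu_{j,k}$, $f_{j,k}$. By taking the constant factor in $\chi^{(j)}$ small, we arrange that

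$$\|f_{j,k}\|+\|f_{j,k}\|_{C^j(\bar\Omega)}\le2^{-j}$$

for all $k$ for which the construction is defined.

For an increasing sequence $k_j$ of such indices, put

$$f=\sum_{j\ge1}f_{j,k_j},\qquad\mu=\sum_{j\ge1}\mu_{j,k_j},\qquad p=\sum_{j\ge1}p_{j,k_j}.$$

Then $f\in C_c^\infty(\Omega)$ and $\|f\|\le1$. Proposition 1 gives $\|\nabla S\mu_{j,k_j}\|\le C2^{-j}$. So the second series converges in $H^{-1}$, and the third converges in $Y$ to $S^2(f+\mu)$.

We have $p\ge0$ and $S\mu\in K_\infty$. Since the discs are disjoint, also $\langle\mu,p\rangle=0$. As in (24), it follows that

$$J(u)-J_\infty^*=\|S(u-\mu)\|^2+2(p,u).$$

By Theorem 2, every admissible run satisfies (27), with a constant independent of the sequence $(k_j)$. Moreover, $p\ge p_{j,k_j}$ and $\langle\mu,\chi^{(j)}\rangle=\langle\mu_{j,k_j},\chi^{(j)}\rangle$. Lemma 3 therefore provides $c_j>0$ and $k_j^0$, both independent of the sequence, such that

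$$J(u^{k_j})-J_\infty^*\ge c_j\,\varphi(k_j)\qquad\text{whenever }k_j\ge k_j^0.$$

Choosing the $k_j\ge k_j^0$ increasing and so large that $\omega_{k_j}\le c_j$ completes the proof. ∎
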